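# Tangent Moments: Unsupervised Learning of Many Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that margins alone reveal the first layer of a threshold network. The data come from an unknown Gaussian in $\mathbb R^d$, or more generally from a density $e^V$ with $V$ an unknown concave polynomial of bounded degree. The label is an arbitrary function of $k\le d$ unknown halfspaces, and points in an $\epsilon$-margin around the decision boundary are absent. Each normal vector is at distance at least $\epsilon$ from the span of the others. Using no labels, our algorithm recovers halfspaces that determine the label up to error $\delta$, in time polynomial in $d$, $1/\epsilon$ and $1/\delta$. The exponent does not depend on $k$ or on the combining function, and the surviving fraction of the data may be exponentially small. Cao and Vempala treated one halfspace under a product distribution and asked about intersections.

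The proof rests on a more general result. A one-sided jump of a density across a hyperplane can be located in polynomial time if the density is piecewise exponential-polynomial along a *single* unknown direction. It need have no parametric form in the other $d-1$ directions.

## 1 Introduction

A margin leaves a trace in unlabeled data: the region near the decision boundary is empty. Cao and Vempala [CV23] showed that this trace can suffice for efficient learning. They delete one band from one coordinate of a product of identical symmetric logconcave densities, apply an unknown affine map, and recover the band in time polynomial in the dimension and the inverse margin. They ask whether the same is possible for intersections of halfspaces, for bands that still contain some data, and for other distributions.

Most classifiers of interest combine many linear features. This suggests a broader question: *do margins reveal all of these features, however they are combined?* The product structure that drives the one-band analysis is now lost, even for a Gaussian. The normals need not be orthogonal, and each band is empty only where its halfspace affects the label.

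We use the following model. Throughout, $|x|$ is the Euclidean norm of a vector, and $\|f\|$ is the Euclidean norm of the coefficients of a polynomial.

**Definition 1 (Gibbs Distribution with $k$ Margins).** Fix an integer $n\ge2$ and $\epsilon\in(0,1)$.

- Let $V$ be a polynomial on $\mathbb R^d$ of degree at most $n$, with $\|V\|\le d/\epsilon$ and $V(x)\le d/\epsilon-\epsilon|x|$.
- Let $u_1,\dots,u_k$ be unit vectors, each at distance at least $\epsilon$ from the span of the others. Let $[a_j,b_j]\subset[-1/\epsilon,1/\epsilon]$ have length at least $\epsilon$. The *pattern* $\sigma(x)\in\{-,0,+\}^k$ records whether each $u_j\cdot x$ is below, inside or above $[a_j,b_j]$.
- Let $w:\{-,0,+\}^k\to[0,\infty)$ be a nonzero function that never increases when a coordinate is changed to $0$.

Let $P$ have density proportional to $e^{V(x)}w(\sigma(x))$, and let $\hat P$ be its image under an invertible affine map.

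The choice $V=-|x|^2/2$ gives every nondegenerate Gaussian. The weight $w$ may delete all the bands, leaving $2^k$ clusters, or it may only thin them out.

Now let $F$ be any function from $\{-,+\}^k$ to a set of labels. A pattern is *ambiguous* if two ways of filling in its zeros give different labels. We say that $P$ *has a margin for $F$* if $w$ vanishes on the ambiguous patterns. Every data point then has a well-defined label. Deleting exactly the ambiguous points is an instance of Definition 1, for every $F$.

We call the $2k$ hyperplanes $\{u_j\cdot x=a_j\}$ and $\{u_j\cdot x=b_j\}$ the *faces*. The *height* of a face is the size of the jump there in the density of $u_j\cdot x$ under $P$. We write a hyperplane as $\{\ell=0\}$, where $\ell$ is affine with unit gradient, and use the distance $\min_\pm\|\ell\pm\ell'\|$.

**Problem.** Given $\epsilon,\delta$ and unlabeled iid samples from $\hat P$, find the faces. None of $V$, $k$, $w$, $F$ or the affine map is known.

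### 1.1 Results and techniques

The algorithm has three steps.

1. Write down linear "integration by parts" equations for a symmetric matrix $N(x)$ of low-degree polynomials. Their coefficients are moments of the data.
2. Draw a random approximate solution and follow it along a random line. Where $N(x)$ is nearly singular, read off a candidate normal from its derivative.
3. Keep the candidates across which the density of the data jumps.

We count arithmetic operations on real numbers, and measure distances in the coordinates of $P$.

**Theorem 1 (Main).** *For each fixed $n$, there is an algorithm with time and sample complexity polynomial in $d,1/\epsilon,1/\delta$ that outputs at most $2k$ hyperplanes. With probability at least $1-\delta$:*

*(a) they are within distance $\delta$ of distinct faces of positive height;*

*(b) these faces include every face of height at least $\delta$;*

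*(c) if $V$ is concave and $P$ has a margin for $F$, then some function of the sides of the output hyperplanes on which $x$ lies equals the label of $x\sim P$ with probability at least $1-\delta$.*

Part (c) assumes nothing about the heights or about the complexity of $F$. For example, under the standard Gaussian, the parity of $k$ orthogonal halfspaces through the origin is uncorrelated with every polynomial of degree below $k$. Labels therefore give no information to low-degree moments. With a margin, unlabeled moments of degree at most $24$ produce the halfspaces, whatever the value of $k$.

**Corollary 1 (Intersections).** *In the setting of (c), let $F$ be the conjunction, and suppose that the positive class has probability at least $\delta$. Then it differs from one cell of the output arrangement by a set of probability at most $\delta$.*

**Corollary 2 (Positive Examples).** *Let $V$ and $u_1,\dots,u_k$ be as in Definition 1. Let $F$ be a Boolean function of the halfspaces $\{u_j\cdot x>t_j\}$, $|t_j|\le1/\epsilon$, that is increasing or decreasing in each of them. Suppose that we see only positive examples from $e^V$, with no margin, after an unknown invertible affine map. Then conclusions (a) and (b) hold for the hyperplanes $\{u_j\cdot x=t_j\}$.*

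Corollary 2 applies to depth-two threshold networks with arbitrary top weights.

Theorem 1 comes from a result that uses much less structure. The definitions are in Section 3.

**Theorem 2 (One Direction Suffices).** *For each fixed $n$, there is an algorithm that takes $L\ge2d$, $\delta$ and samples from an $L$-tame distribution, runs in time polynomial in $L/\delta$, and outputs a list of hyperplanes. For each $(n,L)$-wall, with probability at least $1/2$ the list contains a hyperplane within distance $\delta$ of it.*

Tameness bounds the tails and the total variation of the density. A wall is a hyperplane across which the density has a one-sided jump, such that along some transversal direction the density is piecewise exponential-polynomial.

To see the idea, call a polynomial vector field $\xi$ a *Stein field* if there is a polynomial $R$ with $\mathbb E[\xi\cdot\nabla f+Rf]=0$ for all polynomials $f$. Fields tangent to every face are Stein fields, because integration by parts leaves no boundary term. A nonzero polynomial that vanishes on all faces has degree at least $2k$. In contrast, there are tangent fields of degree two, such as $(u_j\cdot x-a_j)(u_j\cdot x-b_j)v_j$ with $v_j$ orthogonal to the other normals.

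Two difficulties remain. First, we can only test polynomials $f$ of constant degree, and the boundary terms of different faces could cancel on all of them. Lemma 2 gives a test polynomial of constant degree that sees exactly one face. It follows that every approximate solution is nearly tangent to that face.

Second, the approximate solutions can include many unrelated fields, and no spectral gap separates them from non-solutions. We therefore solve for a *symmetric matrix* $N(x)$ whose rows are Stein fields. On a face with normal $u$, tangency gives $N(x)u\approx0$. Lemma 3 shows that, at a random point of the face, all derivatives of $N$ along the face nearly vanish on the approximate kernel. Only the normal derivative is left, and it reveals $u$.

### 1.2 Related work

The closest work is [CV23], which uses re-weighted first and second moments. It allows an arbitrary symmetric logconcave factor, so its theorem is not a special case of ours. We need an exponential-polynomial form along one direction, but neither symmetry nor independence. Algorithms for Independent Component Analysis [FJK96, GVX14] recover many directions, but require independent coordinates. Barin-Pacela et al. [BALV24] show that axis-aligned discontinuities can replace independence for the purpose of identifiability. We know of no earlier polynomial-time algorithm for a growing number of non-orthogonal bands, even for the Gaussian.

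Recovering a boundary from linear equations in the moments is an idea of Lasserre and Putinar [LP15]; see also [BJL19]. They use exact moments, of order proportional to the degree of the whole boundary, which here would cost $d^{\Omega(k)}$. In estimation under unknown truncation, the general algorithms of [KTZ19, LMZ24] are exponential in the inverse accuracy, while halfspaces and axis-aligned boxes admit fully polynomial algorithms [LMZ24, LSSW26]. The recent preprint [Tru26] applies Stein identities to low-degree moments under unknown truncation.

Weights that vanish on a known boundary are standard in score matching [Hyv07]. Symmetric polynomial matrices tangent to a boundary appear in the theory of diffusion operators [BOZ21]. Lemma 3 is in the spirit of Wegner's estimate [Weg81].

With labels, intersections of $k$ halfspaces can be learned under the Gaussian with no assumption on the normals [KOS08, Vem10]; see [DIKM26] for recent results with positive examples. These running times are not jointly polynomial in $d$, $k$ and $1/\delta$. Goel and Panigrahy [GP19] recover a first layer from labels when the thresholds are $\Omega(\sqrt{\log d})$. For unlabeled data, moment matching gives superpolynomial statistical query lower bounds for Gaussians truncated along many parallel hyperplanes [DKS17, DKPZ24]. This is the reason for our assumption on the normals.

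## 2 Warm-up: One Band on the Line

Let $p$ be a one-dimensional Gaussian density with $[a,b]$ removed, and suppose that we know its moments exactly.

**Algorithm.** Find polynomials $\xi$ and $R$, of degrees at most $2$ and $3$ and not both zero, with $\mathbb E[\xi f'+Rf]=0$ for all $f$ of degree at most $13$. Output the roots of $\xi$.

**Analysis.** The equations are affine invariant, so we may take the Gaussian to be standard. Integration by parts gives
$$\mathbb E[\xi f'+Rf]=(\xi fp)(a^-)-(\xi fp)(b^+)+\mathbb E[\tilde Rf],\qquad \tilde R=R-\xi'+x\xi .$$
So $\xi=(x-a)(x-b)$, with $\tilde R=0$, is a solution.

Conversely, consider any solution. Let $D\psi=\psi'-x\psi$, so that $(D\psi)p=(\psi p)'$ away from $a$ and $b$. Take $f=D^4\psi$ with $\psi=(x-a)^4(x-b)^5$. Four integrations by parts give $\mathbb E[\tilde Rf]=\mathbb E[\tilde R''''\psi]=0$. Since $f(b)=0$ and $f(a)\ne0$, we get $\xi(a)=0$. Likewise $\xi(b)=0$. Finally $\xi\neq0$, since otherwise $f=R$ would give $R=0$.

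## 3 One Wall of a Tame Distribution

**Definition 2 (Tame Distribution).** A distribution $P$ with density $p$ is *$L$-tame* if $\mathbb E e^{|x|/L}\le2$ and $\int|p(x+z)-p(x)|\,dx\le L|z|$ for all $z$.

Such a distribution has $\mathbb E|x|\le L$. Translating halfspaces shows that its one-dimensional marginals have density at most $L$.

**Definition 3 (Wall).** Let $\ell(x)=u\cdot x-t$ with $|u|=1$ and $|t|\le L$. The hyperplane $H=\{\ell=0\}$ is an *$(n,L)$-wall* if there are a vector $v$ with $u\cdot v=1$, and polynomials $S$ and $h\neq0$ of degree less than $n$, such that $|v|,\|S\|,\|h\|\le L$ and:

(i) on almost every line parallel to $v$, we have $\partial_vp=Sp$ wherever $\ell h\ne0$;

(ii) the jump $J(y)=\lim_{s\downarrow0}\big(p(y+sv)-p(y-sv)\big)$ is nonnegative for almost every $y\in H$;

(iii) the measure $d\nu=J(y)\,dy$ on $H$ gives mass at least $1/L$ to $G=\{y\in H:|y|\le L,\ |h(y)|\ge1/L\}$.

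Condition (i) does not relate the values of $p$ on different lines. Here are two examples in which it holds.

- The coordinate $x_1$ is Gaussian and independent of the others, whose joint density is arbitrary. We remove any band whose normal is not orthogonal to $e_1$. Take $v$ parallel to $e_1$, and let $h$ define the opposite face.
- The density $e^V$ is re-weighted on the cells of any hyperplane arrangement, and $v$ is parallel to all but $n$ of the hyperplanes. Let $h$ be the product of the equations of the other hyperplanes that $v$ crosses.

**Notation.** We fix $n$ and assume $L\ge2d$. The symbol $\Lambda$ denotes a quantity of the form $L^C$, where $C$ depends only on $n$ and may change between occurrences.

For polynomials of degree bounded in terms of $n$, we use the following facts without comment. Products, derivatives, evaluation at points of norm at most $\Lambda$, and affine substitutions with coefficients at most $\Lambda$ all lose at most a factor $\Lambda$ in norm. Also, $\|f\|$ is within a factor $\Lambda$ of the standard Gaussian $L^2$ norm of $f$.

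Let $\pi_u(x)=x-\ell(x)u$, and put $\|Q\|_H=\|Q\circ\pi_u\|$. Suppose $\pi$ is another affine projection onto $H$ with coefficients at most $\Lambda$. Then $\|Q\circ\pi\|$ is within a factor $\Lambda$ of $\|Q\|_H$, since $\pi_u\circ\pi=\pi$ and $\pi\circ\pi_u=\pi_u$.

### 3.1 Algorithm

Let $\Theta$ be the space of pairs $\theta=(N,R)$, with the coefficient norm. Here $N$ is a symmetric $d\times d$ matrix of polynomials of degree at most $n$, and $R$ is a vector of $d$ polynomials of degree at most $2n$. Put $M=4n^2+2n$, and define a linear map on $\Theta$ by
$$A\theta=\big(\mathbb E_P[N\nabla f+fR]\big)_{f\text{ a monomial of degree}\le M}.$$

> **Algorithm 1 (Candidate Walls).** Increase $L$ if necessary so that $L\ge1/\delta$. Set $\tau=L^{-C_0}$ for a large constant $C_0=C_0(n)$, and $\eta=\tau^2$.
>
> - **(Moments)** Form the empirical version $\hat A$ of $A$ from $\Lambda/\eta^2$ samples.
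> - **(Random Solution)** Draw $\theta=(N,R)$ from the centered Gaussian on $\Theta$ with covariance $\Gamma=(I+\hat A^\top\hat A/\eta^2)^{-1}$.
> - **(Scan)** Independently draw a standard Gaussian $z\in\mathbb R^d$. For every $c\in[d]$ and $s\in\eta\mathbb Z\cap[-1/\tau,1/\tau]$, let $x=z+se_c$ and compute
> $$\Phi(x)=\tau^2\big(\tau^2I+N(x)^2\big)^{-1},\qquad B_i(x)=\Phi(x)\,\partial_iN(x)\,\Phi(x).$$
> If $B_c(x)\ne0$, output the hyperplane through $x$ with normal $\big(\operatorname{tr}B_i(x)B_c(x)\big)_{i\in[d]}$.

The matrix $\Phi(x)$ is a smoothed projection onto the approximate kernel of $N(x)$.

### 3.2 Analysis

Fix a wall $H$ of an $L$-tame distribution, and let $D$ be the operator $Df=\partial_vf+Sf$. We need three lemmas, which are proved in Section 5.2.

**Lemma 1 (Planted Solution).** *The pair $\theta^*=(\ell h\,vv^\top,\ D(\ell h)\,v)$ lies in $\Theta$ and satisfies $A\theta^*=0$ and $\|\theta^*\|\le\Lambda$.*

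**Lemma 2 (Tangency).** *Let $\xi$ be a polynomial vector field of degree at most $n$, and let $R$ be a polynomial of degree at most $2n$. If $|\mathbb E[\xi\cdot\nabla f+Rf]|\le\omega\|f\|$ for all $f$ of degree at most $M$, then $\|u\cdot\xi\|_H\le\Lambda\omega$.*

**Lemma 3 (Flat Kernel).** *Let $K$ be a symmetric matrix of polynomials, let $z$ be a standard Gaussian, and put $\Phi=\tau^2(\tau^2I+K(z)^2)^{-1}$. With $\|\cdot\|_*$ the nuclear norm, for every $i$,*
$$\mathbb E\|\Phi\,\partial_iK\,\Phi\|_F^2\le2\tau\,\mathbb E\|z_i\partial_iK-\partial_i^2K\|_* .$$

**Proof of Theorem 2.** Choose $c$ with $|u_c|\ge1/\sqrt d$. Let $\pi(z)=z-\ell(z)e_c/u_c$, so that $y=\pi(z)$ is the point where the $c$-th scanning line meets $H$. Each of the following six events holds with probability at least $0.95$, given the events used to derive it. None of the factors $\Lambda$ depends on $C_0$.

1. $\|\hat A-A\|_{\rm op}\le\eta$. This is Chebyshev's inequality, since moments of bounded degree are at most $\Lambda$.

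2. $\|\theta\|\le\Lambda$ and $|A\theta|\le\Lambda\eta$. Indeed, $\mathbb E\|\theta\|^2\le\dim\Theta$ and $\mathbb E|\hat A\theta|^2\le\eta^2\dim\Theta$. Apply Markov's inequality and event 1.

3. $|z|\le\Lambda$, and hence $|y|\le\Lambda$.

4. $|h(y)|\ge1/\Lambda$. Since $G$ is nonempty, $\|h\circ\pi\|\ge1/\Lambda$. Apply the Carbery–Wright inequality (Lemma 7).

5. $|u^\top\partial_cN(y)u|\ge1/\Lambda$. For fixed $z$, the expression $u^\top\partial_cN(y)u$ is a linear functional $\lambda(\theta)$, and $\lambda(\theta^*)=u_ch(y)$. Lemma 1 and event 1 give $\theta^{*\top}\Gamma^{-1}\theta^*\le2\|\theta^*\|^2$. By Cauchy–Schwarz and event 4, the Gaussian variable $\lambda(\theta)$ has variance at least $\lambda(\theta^*)^2/(2\|\theta^*\|^2)\ge1/\Lambda$.

6. $\sum_i\|B_i(y)-(u_i/u_c)B_c(y)\|_F^2\le\Lambda\tau$. Fix $\theta$ as in event 2, and let $K=N\circ\pi$. Then $\partial_iK(z)=\partial_iN(y)-(u_i/u_c)\partial_cN(y)$. Apply Lemma 3 and Markov's inequality.

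All six hold with probability at least $0.7$, and we assume that they do.

Lemma 2, applied to each row of $N$, gives $|N(y)u|\le\Lambda\eta$. Since $r^2/(\tau^2+r^2)\le|r|/\tau$ for real $r$, it follows that $|\Phi(y)u-u|\le\Lambda\tau$. For large $C_0$, event 5 then gives
$$\|B_c(y)\|_F\ge|u^\top B_c(y)u|\ge1/\Lambda .$$

Some scanned point $x$ on the $c$-th line has $|x-y|\le\eta$. Since $\Phi=\tau\operatorname{Im}(N-\mathrm i\tau I)^{-1}$, the resolvent identity gives
$$\|\Phi(x)-\Phi(y)\|_{\rm op}\le\|N(x)-N(y)\|_{\rm op}/\tau\le\Lambda\tau .$$
Hence $\|B_i(x)-B_i(y)\|_F\le\Lambda\tau$ for all $i$. Together with event 6, this yields
$$\left|\frac{\operatorname{tr}B_i(x)B_c(x)}{\|B_c(x)\|_F^2}-\frac{u_i}{u_c}\right|\le\Lambda\sqrt\tau\qquad\text{for all }i.$$
So the unit normal computed at $x$ is within $\Lambda\sqrt\tau$ of $\pm u$. As $|x|\le\Lambda$ and $|\ell(x)|\le\eta$, the output hyperplane is within $\Lambda\sqrt\tau$ of $H$. For large $C_0$ this is at most $\delta$. All dimensions, the sample size and the number of scanned points are polynomial in $L$. ∎

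## 4 General Case: Gibbs Distribution with $k$ Margins

We orient each face $H=\{\ell_H=0\}$ out of its band, so that $\ell_H$ is $a_j-u_j\cdot x$ or $u_j\cdot x-b_j$. Let $u_H=\nabla\ell_H$, and let $\nu_H$ be the jump measure of Definition 3. The monotonicity of $w$ makes $\nu_H$ nonnegative, and its total mass is the height of $H$. Distinct faces are at distance at least $\epsilon$.

### 4.1 Algorithm

> **Algorithm 2 (Unsupervised Learning of Many Halfspaces).**
>
> - **(Isotropize)** Put the data in isotropic position using the mean and covariance of a first batch of samples. Multiply $\epsilon$ and $\delta$ by $(\epsilon/2d)^C$, for a large $C=C(n)$.
> - **(Candidates)** With $L_0$ from Lemma 4, set $\alpha=\delta/(40dL_0)$, $L=\alpha^{-2}$ and $\rho=L^{-C_1}$, for a large $C_1=C_1(n)$. Run Algorithm 1 with accuracy $\rho^2$, independently $\lceil\log_2(8d/\delta)\rceil$ times.
> - **(Jump Test)** For each candidate $\{\hat\ell=0\}$, use fresh samples to estimate
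> $$\Delta(\hat\ell)=\frac{P(0<\hat\ell<\rho)-P(-\rho<\hat\ell<0)}{\rho}$$
> to within $\alpha/10$. Keep the candidate if the estimate has absolute value at least $\alpha/2$.
>
> Return a maximal set of kept candidates with pairwise distances greater than $2/L$.

### 4.2 Analysis

The next three lemmas are proved in Section 5.3. A *cell* of a set of hyperplanes is a connected component of the complement of their union.

**Lemma 4 (Regularity).** *There is $L_0=(2d/\epsilon)^{O_n(1)}\ge1/\epsilon$ such that:*

*(1) $P$ is $L_0$-tame.*

*(2) Every face satisfies Definition 3 with parameter $L_0$, except possibly for (iii). Moreover $|h|\ge\epsilon$ on $H$, and $\int(1+|y|)\,d\nu_H\le L_0$.*

*(3) For every vector $z$, and every locally Lipschitz $f$ whose gradient has polynomial growth,*
$$\mathbb E[\partial_zf+f\,\partial_zV]=-\sum_H(z\cdot u_H)\int f\,d\nu_H .$$

*(4) Let $V$ be concave, and let $\mu$ be the probability measure proportional to $e^V$ on a cell of some set of faces. Then $\mu(E)\le L_0\,\mu^+(E)$ whenever $\mu(E)\le1/2$, where $\mu^+$ is the boundary measure.*

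**Lemma 5 (Jump Test).** *If $\hat\ell$ is at distance at least $1/L$ from every face of positive height, then $|\Delta(\hat\ell)|\le\alpha/10$. If $\hat\ell$ is within $\rho^2$ of a face of height at least $\alpha$, then $|\Delta(\hat\ell)|\ge4\alpha/5$.*

**Lemma 6 (Low Faces Are Irrelevant).** *Let $V$ be concave and let $P$ have a margin for $F$. Let $\mathcal H$ be a set of faces containing all those of height at least $\alpha$. Then some labeling of the cells of $\mathcal H$ has error at most $2dL_0\alpha$ under $P$.*

**Proof of Theorem 1.** We first remove the affine map. By tameness, the covariance of $P$ has eigenvalues between $1/(12L_0^2)$ and $O(L_0^2)$. With polynomially many samples, and except with probability $\delta/4$, the empirical covariance $\hat\Sigma$ obeys the same bounds up to constants, and the empirical mean $\hat m$ has norm $O(L_0)$. Here both are expressed in the coordinates of $P$.

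Whatever the unknown map is, the isotropized data equal $O\hat\Sigma^{-1/2}(x-\hat m)$ for some orthogonal $O$. This map and its inverse have coefficients polynomial in $d/\epsilon$. So the image of $P$ again satisfies Definition 1, with the reduced $\epsilon$. Heights and distances to faces change by polynomial factors, which the reduced $\delta$ absorbs. We may therefore assume that the samples come from $P$ itself.

By Lemma 4, a face of height at least $\alpha$ has $\nu_H(G)\ge\alpha-L_0/L\ge1/L$, so it is an $(n,L)$-wall. There are at most $2d$ faces. By Theorem 2, except with probability $\delta/4$, each such face has a candidate within $\rho^2$. By Hoeffding's inequality, polynomially many samples make all estimates of $\Delta$ accurate except with probability $\delta/4$.

By Lemma 5, these candidates are kept, and every kept candidate is within $1/L$ of a face of positive height. Faces are more than $4/L$ apart. The last step therefore returns exactly one hyperplane for each face that has a kept candidate nearby. This proves (a) and (b).

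For (c), let $\mathcal H$ be the set of faces found. Lemma 6 labels its cells with error at most $\delta/20$. If $\|\hat\ell-\ell_H\|\le1/L$, then the signs of $\hat\ell(x)$ and $\ell_H(x)$ can differ only when $|\ell_H(x)|\le(1+|x|)/L$. By tameness, this has probability at most
$$P\big(1+|x|>\sqrt L\big)+P\big(|\ell_H|\le1/\sqrt L\big)\le4L_0/\sqrt L .$$
Replacing all faces of $\mathcal H$ by their estimates thus adds error at most $8dL_0\alpha=\delta/5$. ∎

**Proof of Corollary 1.** All positive points have the same pattern, so they lie in one cell of $\mathcal H$. Their probability exceeds $\delta/20$, so the labeling of Lemma 6 makes that cell positive. The negative points in it then have probability at most $\delta/20$. Passing to the estimated faces changes the cell by probability at most $\delta/5$. ∎

**Proof of Corollary 2.** After changing the signs of some pairs $(u_j,t_j)$, the function $F$ is increasing in every halfspace. Take the bands $[t_j-\epsilon/2,t_j]$, and let $w(\sigma)\in\{0,1\}$ be the value of $F$ when zeros are read as $-$. The positive examples satisfy Definition 1 with parameter $\epsilon/2$. The faces at $t_j-\epsilon/2$ have height zero, so Theorem 1 gives the claim. ∎

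## 5 Proofs

### 5.1 Preliminaries

We use two classical inequalities. In both, $C$ is a universal constant.

**Lemma 7 (Carbery–Wright [CW01]).** *If $Q\ne0$ has degree at most $n$ and $z$ is a standard Gaussian, then $\mathbb P\big(|Q(z)|\le\beta\,(\mathbb EQ(z)^2)^{1/2}\big)\le Cn\beta^{1/n}$ for all $\beta>0$.*

**Lemma 8 (Isoperimetry [KLS95, Bob99]).** *If $\mu$ is a logconcave probability measure and $\mu(E)\le1/2$, then $\mu(E)\le C\,\mathbb E_\mu|x|\cdot\mu^+(E)$.*

In the next two lemmas, $P$ is $L$-tame and $H$ satisfies Definition 3, except possibly for (iii). We use the coordinates $x=y+sv$ with $y\in H$. Their Jacobian is $u\cdot v=1$.

**Lemma 9 (Stein Identity).** *For every polynomial $f$, we have $\mathbb E[D(hf)]=-\int hf\,d\nu$.*

*Proof.* For almost every $y$, the polynomial $\ell h$ has finitely many zeros on the line $y+\mathbb Rv$. Between them, (i) makes $p$ a constant times the exponential of a polynomial in $s$. In particular, $p$ has finite one-sided limits.

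Hence $g(s)=(hfp)(y+sv)$ is continuous except at $s=0$, where it jumps by $h(y)f(y)J(y)$. Away from the zeros, $g'=D(hf)\,p$. By Fubini's theorem, $g$ and $g'$ are integrable for almost every $y$, so $g(\pm\infty)=0$. Thus $\int g'\,ds=-h(y)f(y)J(y)$. Integrating over $y$ proves the identity, and shows that $hf$ is $\nu$-integrable. ∎

**Lemma 10 (Anti-concentration).** *Let $Q$ have degree at most $n$, and let $\beta>0$. Whenever the norm involved is nonzero,*
$$P(|Q|\le\beta\|Q\|)\le\Lambda\beta^{1/(3n)},\qquad \nu\big(G\cap\{|Q|\le\beta\|Q\|_H\}\big)\le\Lambda\beta^{1/(3n)} .$$

*Proof.* For the first bound, we may assume $\|Q\|=1$ and $\beta<1$. Put $r=\beta^{1/(3n)}$, and let $z$ be a standard Gaussian independent of $x\sim P$. By tameness, the laws of $x$ and $x+rz$ are within $L\sqrt d\,r$ in total variation, and $P(|x|>1/r)\le Lr$.

Fix $x$ with $|x|\le1/r$, and let $Q_x(z)=Q(x+rz)$. We recover $Q$ from $Q_x$ by an affine substitution with coefficients at most $r^{-2}$. Hence $\|Q_x\|\ge r^{2n}/\Lambda$. Lemma 7 gives $\mathbb P(|Q_x(z)|\le\beta)\le\Lambda\beta^{1/n}r^{-2}=\Lambda r$. Adding the three terms proves the first bound.

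For the second, choose $s_0=1/\Lambda$ so that $h(y+sv)\neq0$ and $|S(y+sv)|\le1/s_0$ for all $y\in G$ and $0\le s\le s_0$. For almost every $y\in G$ and all $0<s\le s_0$, condition (i) gives
$$p(y+sv)\ge\tfrac13\lim_{s'\downarrow0}p(y+s'v)\ge\tfrac13J(y).$$
With $\pi_v(x)=x-\ell(x)v$, it follows that
$$\nu\big(G\cap\{|Q|\le\beta\|Q\|_H\}\big)\le\frac3{s_0}\,P\big(|Q\circ\pi_v|\le\beta\|Q\|_H\big).$$
Since $\|Q\|_H\le\Lambda\|Q\circ\pi_v\|$, the first bound applies. ∎

### 5.2 One Wall of a Tame Distribution

**Proof of Lemma 1.** The degree and norm bounds are immediate. For any polynomial $f$, Lemma 9 gives
$$\mathbb E\big[\ell h\,vv^\top\nabla f+f\,D(\ell h)\,v\big]=v\,\mathbb E[D(h\ell f)]=-v\int h\ell f\,d\nu=0,$$
because $\ell$ vanishes on $H$. ∎

**Proof of Lemma 2.** Let $T=\xi\cdot\nabla+R$ and $m=2n+1$. We will factor $D$ out of $TD^m$ on the left, so that Lemma 9 applies.

Define $T_0=T$ and $T_{j+1}=DT_j-T_jD$. A direct computation shows that $T_j=\xi_j\cdot\nabla+R_j$, where
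$$\xi_{j+1}=\partial_v\xi_j,\qquad R_{j+1}=\partial_vR_j-\xi_j\cdot\nabla S .$$
By induction, $\deg\xi_j\le n-j$ and $\deg R_j\le2n-j$, where negative degree means zero. Therefore $T_m=0$. The relation $T_jD=DT_j-T_{j+1}$ and the binomial theorem give
$$TD^m=\sum_{j=0}^m(-1)^j\binom mjD^{m-j}T_j=DW,\qquad W=\sum_{j=0}^{m-1}(-1)^j\binom mjD^{m-1-j}T_j .$$
The operator $W$ has polynomial coefficients and order at most $m$. Its terms of order $m$ are $\sum_i\xi^{(i)}\partial_i\partial_v^{m-1}$, where $\xi^{(i)}$ are the components of $\xi$.

Put
$$Q=(u\cdot\xi)\circ\pi_u,\qquad \psi=\ell^mh^{m+1}Q,\qquad f=D^m\psi .$$
Then $\deg f\le m+(2m+1)(n-1)+n\le M$ and $\|f\|\le\Lambda\|Q\|$.

The polynomial $W\psi$ is divisible by $h$, because $h^{m+1}$ is differentiated at most $m$ times. On $H$, the only terms of $W\psi$ that survive are those in which $m$ derivatives fall on $\ell^m$. Since $\partial_v\ell=1$, we get $W\psi=m!\,h^{m+1}Q^2$ on $H$. Lemma 9 now gives the exact identity
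$$\mathbb E[Tf]=\mathbb E[D(W\psi)]=-m!\int h^{m+1}Q^2\,d\nu .$$

The integrand is nonnegative because $m+1$ is even, and $\nu\ge0$. We may assume $Q\ne0$. By (iii) and Lemma 10, we have $|Q|\ge\|Q\|/\Lambda$ on a subset of $G$ of $\nu$-mass at least $1/(2L)$. Also $|h|\ge1/L$ on $G$. Hence
$$\|Q\|^2/\Lambda\le|\mathbb E[Tf]|\le\Lambda\omega\|Q\| .$$
Since $\|Q\|=\|u\cdot\xi\|_H$, this proves the lemma. ∎

**Proof of Lemma 3.** Let $\varphi(r)=\tau^2/(\tau^2+r^2)$ and $\kappa(r)=\tau\arctan(r/\tau)$. Then $\kappa'=\varphi$ and $|\kappa|\le2\tau$.

Work in an orthonormal eigenbasis of $K(z)$, with eigenvalues $\lambda_a$. Let $\kappa_{ab}$ be the average of $\varphi$ between $\lambda_a$ and $\lambda_b$, that is, the divided difference of $\kappa$. The formula for the derivative of a matrix function [Bha97, Theorem V.3.3] says that $(\partial_i\kappa(K))_{ab}=\kappa_{ab}(\partial_iK)_{ab}$. Hence
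$$\partial_i\operatorname{tr}\big(\kappa(K)\,\partial_iK\big)=\sum_{a,b}\kappa_{ab}(\partial_iK)_{ab}^2+\operatorname{tr}\big(\kappa(K)\,\partial_i^2K\big).$$
Since $\varphi$ is unimodal with values in $(0,1]$,
$$\kappa_{ab}\ge\min\big(\varphi(\lambda_a),\varphi(\lambda_b)\big)\ge\varphi(\lambda_a)^2\varphi(\lambda_b)^2 .$$
So the sum over $a,b$ is at least $\|\Phi\,\partial_iK\,\Phi\|_F^2$. All terms have polynomial growth, and Gaussian integration by parts yields
$$\mathbb E\|\Phi\,\partial_iK\,\Phi\|_F^2\le\mathbb E\operatorname{tr}\big(\kappa(K)(z_i\partial_iK-\partial_i^2K)\big).$$
The lemma follows from $\|\kappa(K)\|_{\rm op}\le2\tau$. ∎

### 5.3 Gibbs Distribution with $k$ Margins

**Proof of Lemma 4.** In this proof, $\lambda$ denotes quantities of the form $(2d/\epsilon)^{O_n(1)}$. There are vectors $v_j$ with $|v_j|\le1/\epsilon$, $u_j\cdot v_j=1$, and $u_i\cdot v_j=0$ for $i\ne j$.

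The set of points with a given pattern contains a ball of radius $\epsilon/2$ around a point $\sum_jc_jv_j$, with $c_j\in\{a_j-\epsilon,(a_j+b_j)/2,b_j+\epsilon\}$. This point has norm at most $2d/\epsilon^2$. So the integral of $e^V$ over the set is at least $e^{-\lambda}$.

On the other hand, $\int e^{V+\epsilon|x|/2}\,dx\le e^\lambda$. The probability measure proportional to $e^V$ on one pattern therefore has $\mathbb Ee^{\epsilon|x|/2}\le e^{\lambda}$. By Jensen's inequality, it has $\mathbb Ee^{|x|/\lambda}\le2$. Both $P$ and the measures in (4) are mixtures of these measures, and inherit the bound. Cells are convex, so Lemma 8 gives (4).

Part (3) is the divergence theorem, applied on each pattern. It says that the distributional gradient of $p$ is $p\nabla V+\sum_Hu_H\nu_H$.

For (2), let $H$ be a face of band $j$. Take $v=\pm v_j$ with $u_H\cdot v=1$, let $S=\partial_vV$, and let $h$ be the equation of the opposite face. Moving along $v$ changes only the $j$-th coordinate of the pattern, which gives (i). The monotonicity of $w$ gives (ii). On $H$ we have $|h|=b_j-a_j\ge\epsilon$. Now apply (3) with $z=v$ and
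$$f(x)=(1+|x|)\,\big(1-|\ell_H(x)|/\epsilon\big)_+ .$$
Only $H$ contributes to the sum, so $\int(1+|y|)\,d\nu_H\le\mathbb E|\partial_vf+f\partial_vV|\le\lambda$.

Finally, the gradient of $p$ has total mass at most $\mathbb E|\nabla V|+\sum_H\nu_H(H)\le\lambda$. This gives the translation bound in (1). ∎

**Proof of Lemma 5.** Let $\hat u=\nabla\hat\ell$ and $\chi(s)=(1-|s|/\rho)_+$. Lemma 4(3), with $z=\hat u$ and $f=\chi(\hat\ell)$, gives
$$\Delta(\hat\ell)=\mathbb E[\chi(\hat\ell)\,\partial_{\hat u}V]+\sum_H(\hat u\cdot u_H)\int\chi(\hat\ell)\,d\nu_H .$$
By Cauchy–Schwarz and Lemma 10, the first term has absolute value at most $\Lambda\rho^{1/(6n)}$. Faces of height zero contribute nothing.

Consider a face $H$ at distance at least $1/L$ from $\hat\ell$, and let $c=\hat u\cdot u_H$. Then $\|\hat\ell\|_H=\|\hat\ell-c\,\ell_H\|\ge\sqrt{1-c^2}\ge1-|c|$. By the triangle inequality,
$$1/L\le\min_\pm\|\hat\ell\pm\ell_H\|\le(1+\|\ell_H\|)\,\|\hat\ell\|_H .$$
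So $\|\hat\ell\|_H\ge1/\Lambda$. By Lemmas 4 and 10, the term of $H$ has absolute value at most
$$\nu_H(|y|>L)+\nu_H\big(G\cap\{|\hat\ell|\le\rho\}\big)\le L_0/L+\Lambda\rho^{1/(3n)} .$$
We have $2dL_0/L\le\alpha/20$. For large $C_1$, the first term and all such faces together therefore contribute at most $\alpha/10$. This proves the first claim.

For the second, change the sign of $\hat\ell$ if necessary so that $\|\hat\ell-\ell_H\|\le\rho^2$. Every other face is at distance at least $1/L$ from $\hat\ell$. On $H$ we have $\chi(\hat\ell(y))\ge1-\rho(1+|y|)$, and also $\hat u\cdot u_H\ge1-\rho^2$. So the term of $H$ is at least $\alpha-2\rho L_0\ge9\alpha/10$. ∎

**Proof of Lemma 6.** Scale $w$ so that $p=e^Vw(\sigma)$. For each label $i$, let $f_i(x)=w(\sigma(x))$ if $x$ is unambiguous with label $i$, and $f_i(x)=0$ otherwise. Then $\sum_if_i=w(\sigma)$.

We claim that at almost every point of a face, at most one $f_i$ jumps. Let $\sigma$ and $\sigma'$ be the patterns just outside and just inside the band. If $w(\sigma')=0$, every $f_i$ vanishes on the inside, and at most one is nonzero on the outside. If $w(\sigma')>0$, then $\sigma'$ is unambiguous, so $\sigma$ has the same label. This proves the claim. Writing $[\,\cdot\,]$ for the jump, we conclude that $\sum_i|[f_i]|\,e^V\,dy=d\nu_H$ on each face $H$.

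Fix a cell $U$ of $\mathcal H$, and let $\mu$ be the probability measure proportional to $e^V$ on $U$. At most one label has $\mu(f_i>0)>1/2$. Give $U$ that label, or any label if there is none. For every other label $i$, apply Lemma 4(4) to the level sets $\{f_i>s\}$, which are finite unions of polyhedra. Integrating over $s>0$ gives
$$\int_Uf_i\,e^V\,dx\le L_0\sum_{H\notin\mathcal H}\int_{H\cap U}|[f_i]|\,e^V\,dy .$$
Sum over these labels and over all cells. The left side becomes the error of the labeling. The right side is at most $L_0\sum_{H\notin\mathcal H}\nu_H(H)\le2dL_0\alpha$. ∎

## 6 Discussion and Future Directions

We have shown that margins reveal up to $d$ linear features in polynomial time, without labels and without independent coordinates. The algorithm finds a representation on which the label depends. It does not learn the top function $F$, which may have no short description. Several questions remain.

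- **Efficiency.** The exponents in our bounds are large, and we have not tested the algorithm experimentally. What is the least moment degree that suffices for a Gaussian?
- **More halfspaces than dimensions.** Theorem 2 needs a direction parallel to all but a constant number of faces. Can polynomially many generic margins be found?
- **Smooth margins.** We use a sharp jump of the density. Higher-order Stein operators might handle margins in which the density fades gradually.
- **Adversarial noise.** Our bands may be partly filled, but only through the weight $w$. Can a constant fraction of arbitrary outliers be tolerated?
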